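\documentclass[11pt,letterpaper]{article}

\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\FB}{\mathsf{FB}}
\newcommand{\SP}{\mathsf{SellerP}}
\newcommand{\Prof}{\mathsf{Profit}}
\newcommand{\Util}{\mathsf{Utility}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Fb}{\overline{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\allowdisplaybreaks

\title{Tight Approximation to First-Best Gains-from-Trade When Sellers Compete for a Buyer with Independent MHR Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
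Fei proved that a seller who posts a profit-maximizing price to a buyer with monotone hazard rate (MHR) realizes at least a $1/(e-1)\approx 0.582$ fraction of the first-best gains-from-trade. We determine how much of this guarantee survives when several sellers set prices at once. The buyer has independent MHR values, which add up subject to a matroid constraint. The constraint, the sellers' costs and the sellers' information may be random and arbitrarily correlated, provided they are independent of the values. We show that $1/(e-1)$ fails in this model, even for a unit-demand buyer. The exact worst-case ratio over matroids and Bayes--Nash equilibria is the root $0.5421\ldots$ (rounded) of an explicit equation. It is approached by markets with i.i.d.\ values and public costs, in which the buyer wants at most $K$ items from a private consideration set and every equilibrium is bad. For each $d$, we also find the exact ratio when the constraint is an intersection of $d$ matroids.
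\end{abstract}

\section{Introduction}

Letting the seller name a price is among the simplest ways to organize a trade, and its efficiency against an MHR buyer is known exactly. Most sellers, however, have rivals. This paper studies what their presence does to the guarantee.

\subsection{Model}

There are $n$ sellers and one buyer. Seller $i$ holds item $i$, for which the buyer has a private value $v_i$ with CDF $F_i$. We use the same class of distributions as \citet{Fei}.

\begin{definition}
A distribution on $[0,1]$ with CDF $F$ and continuous positive density $f$ is \emph{MHR} if its hazard rate $h=f/(1-F)$ is non-decreasing.
\end{definition}

Seller $i$ observes a signal $t_i$, which includes his cost $c_i\in[0,1]$. The buyer observes her values and the family $\I\subseteq 2^{[n]}$ of bundles that she is able to buy.

\begin{definition}
These data form a \emph{$d$-market} if
\begin{itemize}
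\item the values $v_1,\dots,v_n$ are independent and MHR;
\item $\I$ is always the family of common independent sets of $d$ matroids on $[n]$;
\item the tuple $(t_1,\dots,t_n,\I)$ is independent of $(v_1,\dots,v_n)$. Its distribution is otherwise arbitrary.
\end{itemize}
\end{definition}

A buyer who wants at most $K$ items gives a $1$-market, and $K=1$ is the unit-demand case. She may also restrict attention to a random \emph{consideration set}, whose complement consists of loops of the matroid. Bipartite matching constraints give $2$-markets.

In the \emph{seller-pricing mechanism}, the sellers simultaneously post prices $p_i\in[0,1]$. The buyer then purchases a bundle $A\in\I$ that maximizes $\sum_{i\in A}(v_i-p_i)$; ties have probability zero. An \emph{equilibrium} is a Bayes--Nash equilibrium among the sellers, in possibly mixed strategies. Given one, define
$$\Prof:=\E\sum_{i\in A}(p_i-c_i),\qquad \Util:=\E\sum_{i\in A}(v_i-p_i),\qquad \SP:=\Prof+\Util.$$
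Thus $\SP$ is the expected gains-from-trade. The \emph{first-best} benchmark is
$$\FB:=\E\max_{B\in\I}\sum_{i\in B}(v_i-c_i).$$

\subsection{Our Results}

For one seller in bilateral trade, \citet{BM} proved $\SP\geq \FB/e$. \citet{Fei} raised the constant to $1/(e-1)$ and showed that this is optimal.

\begin{problem}\label{prob:main}
Does the guarantee $1/(e-1)$ hold for competing sellers? If not, what is the infimum of $\SP/\FB$ over all $d$-markets and their equilibria?
\end{problem}

One might expect competition to help, since it lowers prices. But it also exposes each seller to a random rival offer, and the buyer's value net of that offer need not be MHR. Fei's theorem therefore cannot be applied seller by seller. The answer to \Cref{prob:main} involves the function
\begin{equation}\label{eq:J}
J(\beta):=\int_0^\beta\frac{\beta+(1-\beta)e^{1-y/\beta}}{1-y}\d y,\qquad 0<\beta<1.
\end{equation}
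It increases continuously from $0$ to $\infty$ (see \Cref{subsec:notation}). Let $\beta_d$ be the solution of $J(\beta_d)=d$. In \Cref{sec:lower} we prove the following.

\begin{theorem}\label{thm:lower}
In every equilibrium of a $d$-market, and for every $\beta\in(0,1)$,
$$\beta\cdot\FB\leq J(\beta)\cdot\Prof+d\cdot\Util.$$
In particular, $\SP\geq(\beta_d/d)\cdot\FB$.
\end{theorem}

In \Cref{sec:upper} we show that every inequality in this family is tight.

\begin{theorem}\label{thm:upper}
For all $d\geq1$, $\beta\in(0,1)$ and $\varepsilon>0$, there is a $d$-market with i.i.d.\ values, public costs and $\FB>0$ that has an equilibrium with
$$J(\beta)\cdot\Prof+d\cdot\Util\leq(\beta+\varepsilon)\cdot\FB.$$
For $d=1$, the buyer in this market wants at most $K$ items from a private consideration set, for some $K$, and the inequality holds in every equilibrium.
\end{theorem}

Taking $\beta=\beta_d$ settles \Cref{prob:main}:
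$$\inf\frac{\SP}{\FB}=\frac{\beta_d}{d},\qquad\text{where}\quad \beta_1\approx0.5421\quad\text{and}\quad\frac{\beta_2}{2}\approx0.422.$$
For $d=1$, selecting the best equilibrium does not improve the worst case. Moreover, the guarantee falls below $1/(e-1)$ even if the buyer wants a single item.

\begin{theorem}\label{thm:unit}
There is a $1$-market with i.i.d.\ values and public costs, whose buyer wants one item from a private consideration set, such that equilibria exist and all of them satisfy $\SP<0.561\cdot\FB$.
\end{theorem}

For $d=1$, the private consideration set can be replaced by correlated private costs (\Cref{rem:costs}). We leave two special cases open. For unit demand, our results place the worst-case ratio in $[0.542,0.561]$. For a fixed matroid with independent signals, they place it in $[\beta_1,1/(e-1)]$.

\subsection{More Related Work}

Without a hazard rate condition, seller pricing alone has no constant guarantee. \citet{DMSW} obtained one by choosing the offering side at random. Their constant was improved by \citet{Fei} and \citet{Jo}, and then to $1/e$ by \citet{BWZ}, whose result covers matching markets. For MHR buyers, \citet{LQW} show that the second-best mechanism has worst-case ratio about $0.7249$, both in bilateral trade and in matching markets. So competing trades cost nothing under optimal central coordination, in contrast with our result. \citet{CGMZ} design mechanisms for one constrained-additive buyer and many single-item sellers.

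The unit-demand game is an asymmetric version of the oligopoly model of \citet{PS}; see \citet{AV} for consideration sets. The efficiency of other pricing games is studied by \citet{CR} for networks and by \citet{BNP} for a buyer whose valuation is known. \citet{BPS} observe, in a full-information model, that splitting a monopoly can lower welfare.

If the values were known, our unit-demand game would be a first-price auction in which sellers bid utility. That auction has efficiency at least $1-1/e$ under arbitrary correlation \citep{ST}, which is tight \citep{Syr}. Its worst-case efficiency under independence is $1-1/e^2$ \citep{JL}. We borrow from this literature the method of randomized deviations, and the device of placing rivals with a common type and no profit against a stronger player. From \citet{Fei} we take the comparison of hazard rates below the monopoly price, and the hard distribution. The new ingredients are the deviation that handles both sources of loss at once (\Cref{lem:key}) and the markets that match it.

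\section{Bounding the Approximation Ratio}\label{sec:lower}

This section proves \Cref{thm:lower}. We absorb each seller's private randomness into his signal, so that $p_i$ is a function of $t_i$.

\subsection{Notational Preparations}\label{subsec:notation}

\begin{enumerate}
\item Write $\Fb=1-F$, with $\Fb=0$ on $[1,\infty]$. For MHR $F$, the virtual value $\varphi(x)=x-1/h(x)$ is continuous and strictly increasing. For a cost $c<1$, the \emph{monopoly markup} is $r:=\varphi^{-1}(c)-c$. It satisfies $0<r<1-c$ and $r\,h(c+r)=1$.

\item Put $u_i:=v_i-p_i$, $u(B):=\sum_{i\in B}u_i$ and $U:=\max_{B\in\I}u(B)$. If $\{i\}\in\I$, let
$$U_i:=\max_{B\in\I,\ i\notin B}u(B),\qquad V_i:=\max_{B\in\I,\ i\in B}u(B\setminus\{i\}),\qquad Z_i:=U_i-V_i.$$
Otherwise let $Z_i:=\infty$. The \emph{threshold} $Z_i$ is nonnegative because $\I$ is downward closed, and it does not depend on $v_i$ or $p_i$. Item $i$ is sold if $u_i>Z_i$ and unsold if $u_i<Z_i$. When $\{i\}\in\I$, we have $U=\max\{U_i,V_i+u_i\}$, so
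\begin{equation}\label{eq:max}
\max\{u_i,Z_i\}=U-V_i.
\end{equation}

\item Fix $\beta\in(0,1)$. On $[0,\beta]$ define
$$g(y):=\beta\left(e^{1-y/\beta}-1\right),\qquad w(y):=\beta+(1-\beta)e^{1-y/\beta}.$$
Then $w\geq1$, $g(\beta)=0$ and $(e^yg(y))'=-e^yw(y)$. Hence
\begin{equation}\label{eq:gw}
\int_z^\beta w(y)e^{y-z}\d y=g(z)\qquad(0\leq z\leq\beta).
\end{equation}
We will also use the identity
\begin{equation}\label{eq:slack}
1+\int_0^y e^{-z}\frac{z}{(1-z)^2}\d z=\frac{e^{-y}}{1-y}\qquad(0\leq y<1),
\end{equation}
which is checked by differentiation. Integrating \eqref{eq:J} by parts with these two facts gives
\begin{equation}\label{eq:J2}
J(\beta)=\int_0^\beta\frac{w(y)}{1-y}\d y=g(0)+\int_0^\beta g(z)\frac{z}{(1-z)^2}\d z.
\end{equation}
For fixed $z$, the quantity $g(z)$ increases with $\beta$ on $\beta>z$. So $J$ is continuous and strictly increasing, with $J(0^+)=0$. Since $w\geq1$, we have $J(\beta)\to\infty$ as $\beta\to1$. Finally, $J(\beta)>g(0)=(e-1)\beta$, so $\beta_1<1/(e-1)$.
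\end{enumerate}

\subsection{Proof of Lower Bound}

We split $\beta$ times the surplus of item $i$ into the amount $\max\{u_i,Z_i\}$ and a remainder. The first parts are charged to the buyer's utility, and each remainder to the profit of its seller. The first charge is a standard exchange argument, similar to the bounds on critical prices of \citet{LB} and \citet{DK}.

\begin{lemma}\label{lem:exchange}
For every $u\in\mathbb{R}^n$ and $B\in\I$, we have $\sum_{i\in B}\max\{u_i,Z_i\}\leq d\cdot U$.
\end{lemma}

\begin{proof}
Let $A\in\I$ attain $U$. By downward closure, $u_j\geq0$ for all $j\in A$.

For the $k$-th matroid, let $D_k$ consist of those $i\in B\setminus A$ for which $A\cup\{i\}$ is dependent. For $i\in D_k$, let $\Gamma(i)$ be the set of elements of $A\setminus B$ on the unique circuit in $A\cup\{i\}$. If $X\subseteq D_k$, then $X\cup(A\cap B)$ is independent and is spanned by $\Gamma(X)\cup(A\cap B)$. Hence $|X|\leq|\Gamma(X)|$. By Hall's theorem there is an injection $\sigma_k:D_k\to A\setminus B$ with $\sigma_k(i)\in\Gamma(i)$.

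For $i\in B\setminus A$, add $i$ to $A$ and delete $\sigma_k(i)$ for every $k$ with $i\in D_k$. The resulting set lies in $\I$, so
$$U-V_i\leq\sum_{k:\ i\in D_k}u_{\sigma_k(i)}.$$
For $i\in A\cap B$ we have $U-V_i\leq u_i$. Summing and using \eqref{eq:max}, the total is at most $d\cdot u(A\setminus B)+u(A\cap B)\leq d\cdot U$.
\end{proof}

The next lemma is the heart of the proof. It concerns one seller, with money measured in units of his monopoly markup. Its left side is the remainder when he posts the monopoly price against a threshold $z$. Its right side is a weighted sum of his chances of selling after a discount $y$. The weights depend on neither $z$ nor the distribution.

\begin{lemma}\label{lem:key}
Let $v$ have an MHR distribution $F$, let $c\in[0,1)$, and let $r$ be the monopoly markup. Put $s:=(v-c)/r$ and $S(x):=\Pr[s>x]$. Then for every $z\geq0$,
$$\E\Big(\beta s-\max\{s-1,z\}\Big)^+\leq\int_0^\beta w(y)\,S(1-y+z)\d y.$$
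\end{lemma}

\begin{proof}
The function $s\mapsto\beta s-\max\{s-1,z\}$ equals $\beta s-z$ for $s\leq1+z$ and decreases afterwards. It is therefore at most $\beta\min\{s,1+z\}-z$. Put
$$x_0:=z/\beta,\qquad x_1:=1-\beta+z.$$
If $x_0\geq1+z$, the left side of the lemma is zero. Otherwise it is at most $\beta\int_{x_0}^{1+z}S(x)\d x$. Substituting $x=1-y+z$ on the right side, it suffices to show
\begin{equation}\label{eq:goal}
\beta\int_{x_0}^{1+z}S(x)\d x\leq\int_{x_1}^{1+z}w(1+z-x)S(x)\d x.
\end{equation}
Note that $x_0-x_1=(1-\beta)(z/\beta-1)$. If $z\geq\beta$, then $x_0\geq x_1$, and \eqref{eq:goal} follows from $w\geq1$.

Now let $z<\beta$, so that $0\leq x_0<x_1<1$. For $x\in[0,1]$, the hazard rate of $s$ is $r\,h(c+rx)\leq r\,h(c+r)=1$. Thus $e^xS(x)$ is non-decreasing on $[0,1]$. With $C:=e^{x_1}S(x_1)$, we get $S(x)\leq Ce^{-x}$ on $[x_0,x_1]$ and $S(x)\geq Ce^{-x}$ on $[x_1,1]$. Since $w>\beta$, the right side of \eqref{eq:goal} minus its left side is at least
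\begin{align*}
&\int_{x_1}^{1}\big(w(1+z-x)-\beta\big)S(x)\d x-\beta\int_{x_0}^{x_1}S(x)\d x\\
\geq{}&C\left(\int_{x_1}^{1}w(1+z-x)e^{-x}\d x-\beta\int_{x_0}^{1}e^{-x}\d x\right)\\
={}&\frac{C}{e}\left(\int_z^\beta w(y)e^{y-z}\d y-g(z)\right).
\end{align*}
This is zero by \eqref{eq:gw}.
\end{proof}

To apply the lemma in equilibrium, we need to know that a seller who makes a profit does not exceed the monopoly price.

\begin{lemma}\label{lem:seller}
In an equilibrium, let $\pi_i$ be the expected profit of seller $i$ given $t_i$. Then, almost surely,
$$\E\left[\Big(\beta(v_i-c_i)-\max\{u_i,Z_i\}\Big)^+\ \middle|\ t_i\right]\leq J(\beta)\cdot\pi_i.$$
\end{lemma}

\begin{proof}
Condition on $t_i$ and drop the index from $v,c,F,Z,u,\pi$. Since $v$ is independent of $Z$, a price $p$ earns
$$R(p):=(p-c)\E\Fb(p+Z),$$
and $\pi=R(p_i)=\max_pR(p)\geq0$.

If $\pi=0$, then either $c=1$ or no price above $c$ sells with positive probability. In both cases $v-c\leq Z$ almost surely. As $Z\geq0$, the left side of the lemma is zero.

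Suppose that $\pi>0$, and let $r$ be the monopoly markup. For $z\geq0$ and $c+r<p<1-z$,
$$\frac{\mathrm{d}}{\mathrm{d}p}\Big[(p-c)\Fb(p+z)\Big]=\Fb(p+z)\Big(1-(p-c)h(p+z)\Big)<0,$$
because $(p-c)h(p+z)>r\,h(c+r)=1$. So a price above $c+r$ with positive profit earns strictly less than $c+r$ does. It follows that $p_i\leq c+r$, that is, $u\geq r(s-1)$ in the notation of \Cref{lem:key}. Applying that lemma with $z=Z/r$ (both of its sides vanish when $Z=\infty$), we obtain
\begin{align*}
\E\Big(\beta(v-c)-\max\{u,Z\}\Big)^+
&\leq r\E\Big(\beta s-\max\{s-1,Z/r\}\Big)^+\\
&\leq r\int_0^\beta w(y)\E\Fb\big(c+r(1-y)+Z\big)\d y\\
&=\int_0^\beta\frac{w(y)}{1-y}\,R\big(c+r(1-y)\big)\d y\ \leq\ J(\beta)\cdot\pi.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of \Cref{thm:lower}]
Let $B\in\I$ be a first-best bundle. For every realization,
$$\beta\sum_{i\in B}(v_i-c_i)\leq\sum_{i\in B}\max\{u_i,Z_i\}+\sum_{i=1}^n\Big(\beta(v_i-c_i)-\max\{u_i,Z_i\}\Big)^+.$$
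By \Cref{lem:exchange}, the first sum on the right has expectation at most $d\cdot\Util$. By \Cref{lem:seller}, the second has expectation at most $J(\beta)\cdot\Prof$. For $\beta=\beta_d$, the two bounds add up to $d\cdot\SP$.
\end{proof}

\begin{remark}
The deviations used above depend only on the seller's own cost. So \Cref{thm:lower} also holds for coarse correlated equilibria, provided that prices are independent of the values and never exceed the monopoly prices.
\end{remark}

\begin{remark}
Competition among \emph{buyers} costs nothing. Let one seller face buyers with independent MHR values under a matroid constraint, with cost $c_i$ for serving buyer $i$. The optimal auction of \citet{Mye} serves a feasible set $A$ maximizing $u(A)$, where now $u_i=\varphi_i(v_i)-c_i\leq v_i-c_i$. Define $Z_i$ from these weights. By \Cref{lem:exchange}, every feasible $B$ satisfies
$$\sum_{i\in B}(v_i-c_i)\leq U+\sum_i\Big((v_i-c_i-Z_i)^+-(u_i-Z_i)^+\Big)=\sum_{i\in A}Z_i+\sum_i(v_i-c_i-Z_i)^+.$$
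The proof of Theorem 3.1 of \citet{Fei} shows that $\E(v-c)^+\leq(e-1)\E[(v-c)\mathbf{1}\{\varphi(v)\geq c\}]$ for MHR $v$ and each $c\geq0$. Apply this with $c=c_i+Z_i$. Since $Z_i\geq0$, we get $\FB\leq(e-1)\E\sum_{i\in A}(v_i-c_i)$.
\end{remark}

\section{Markets That Match the Bound}\label{sec:upper}

In Fei's example, a seller with cost $0$ faces an exponential value truncated at $1$ and posts a price close to $1$. A discount $y$ would multiply his profit by about $(1-y)e^y$, which is less than $1$. This slack lets us add customers whom he could win only by discounting, without tempting him to do so. They buy from less efficient rivals instead. Identity \eqref{eq:slack} measures how many such customers there is room for.

\subsection{Preliminaries}

For $\delta\in(0,1)$, let $F$ have density $e^{-x}$ on $[0,1-\delta]$, continued on $[1-\delta,1]$ by the increasing affine function that makes the density continuous and the total mass $1$. This is the hard distribution of \citet{Fei}. Its hazard rate equals $1$ up to $1-\delta$ and increases afterwards. So $F$ is MHR, and
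\begin{equation}\label{eq:F}
\Fb(x)\leq e^{-x}\text{ for all }x\geq0,\quad\text{with equality for }x\leq1-\delta.
\end{equation}
All values in this section are drawn independently from $F$.

Fix $b\in(0,1)$ and an integer $L\geq1$. Define levels and weights by
$$z_\ell:=\frac{\ell b}{L+1}\quad(0\leq\ell\leq L),\qquad a_0:=1,\qquad a_\ell:=\int_{z_{\ell-1}}^{z_\ell}\frac{z}{(1-z)^2}\d z\quad(1\leq\ell\leq L).$$
As $e^{-z}$ is strictly decreasing, \eqref{eq:slack} gives
\begin{equation}\label{eq:strict}
(1-z_j)e^{z_j}\sum_{\ell=0}^{j}a_\ell e^{-z_\ell}<1\qquad(1\leq j\leq L).
\end{equation}
Also fix positive integers $K=N_0,N_1,\dots,N_L$. Put $N:=\max_\ell N_\ell$ and $\Lambda:=\sum_\ell a_\ell/N_\ell$. With one more integer $M$, the market is as follows.
\begin{itemize}
\item There are $d$ groups of $N$ \emph{incumbents}, each with cost $0$.
\item For each $\ell\geq1$ there are $M$ \emph{discounters of level $\ell$}, each with cost $1-z_\ell$. No seller receives any private information.
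\item The buyer is in state $\ell\in\{0,\dots,L\}$ with probability $a_\ell/(\Lambda N_\ell)$. In state $\ell$ she considers $N_\ell$ uniformly random incumbents from each group, and all discounters of level $\ell$. In state $0$ she considers no discounter.
\item A bundle of considered items is feasible if, for each group, the number of its items from that group plus the number of its discounter items is at most $K$.
\end{itemize}
Each group contributes one matroid, so this is a $d$-market. For $d=1$, the buyer simply wants at most $K$ of the considered items.

\subsection{The Equilibria}

Throughout this subsection $d,b,L$ and the $N_\ell$ are fixed, and $0<\eta<z_1/(d+1)$. Call a discounter $j$ of level $\ell$ \emph{attractive} if $u_j\geq z_\ell-\eta$. Let $E_\ell$ be the event that fewer than $K$ discounters of level $\ell$ are attractive. This event is independent of the buyer's state, her consideration set and the incumbents' values.

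We first show that the discounters compete away their margins.

\begin{lemma}\label{lem:discounters}
Suppose that every discounter plays a best response, while the incumbents' strategies are arbitrary. Then no discounter prices below cost, and $\Pr[E_\ell]\leq\gamma$ for all $\ell\geq1$. Here $\gamma$ does not depend on the strategies, and $\gamma\to0$ as $M\to\infty$ for fixed $\eta$ and $\delta$.
\end{lemma}

\begin{proof}
Every price below $1$ sells with positive probability, since the item may have value near $1$ while all other items have values near $0$. A price below cost therefore makes a strict loss.

Condition on state $\ell$. The discounters sell at most $K$ items, so one of them, say $j$, has expected profit at most $K/M$. Let him deviate to the markup $\eta/3$. Consider three events:
\begin{enumerate}
\item[(i)] fewer than $K$ of the other discounters of level $\ell$ are attractive;
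\item[(ii)] $v_j>1-\eta/3$;
\item[(iii)] every incumbent's item has value at most $z_1/(2d)$.
\end{enumerate}
They are independent, and (i) has probability at least $\Pr[E_\ell]$. Events (ii) and (iii) occur together with a probability $\theta>0$ that does not depend on $M$.

When all three occur, $u_j>z_\ell-2\eta/3>z_1/2$, and we claim that $j$ sells. Take any feasible bundle without $j$. If it contains $K$ discounters, one of them is not attractive, and replacing him by $j$ improves the bundle. Otherwise we can add $j$ after deleting at most one incumbent per group. The deletions lose at most $z_1/2$, so this also improves the bundle.

Hence $(\eta/3)\,\theta\Pr[E_\ell]\leq K/M$, and we may take $\gamma=3K/(\eta\theta M)$.
\end{proof}

Next we show that the incumbents do not respond to them.

\begin{lemma}\label{lem:incumbents}
For every sufficiently small $\eta$, there are $\delta<\eta$ and $M$ such that $\gamma\leq\eta$ and the market has an equilibrium in which all incumbents post prices in $[1-\eta,1]$. If $d=1$, every equilibrium has this property.
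\end{lemma}

\begin{proof}
Consider any strategy profile in which the discounters play best responses. If $d\geq2$, assume also that the incumbents' prices lie in $[1-\eta,1]$. Fix an incumbent $i$. We claim that
\begin{equation}\label{eq:Z}
Z_i\geq z_\ell-d\eta\qquad\text{in state $\ell\geq1$, outside $E_\ell$.}
\end{equation}
We may assume that $i$ is considered. Let $B\ni i$ attain $V_i$. It contains at most $K-1$ discounters, so it omits an attractive discounter $j$. Replace $i$ by $j$, and restore feasibility by deleting at most one incumbent from each of the other $d-1$ groups. Each deletion loses at most $\eta$. Thus $U_i\geq V_i+(z_\ell-\eta)-(d-1)\eta$, which proves \eqref{eq:Z}.

The probability that the state is $\ell$ and $i$ is considered equals $a_\ell/(\Lambda N)$. Let $R(p)$ be $\Lambda N$ times the expected profit of $i$ at price $p$. In state $0$ all bundles of considered items are feasible, so $Z_i=0$ whenever $i$ is considered. By \eqref{eq:F},
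\begin{equation}\label{eq:top}
R(1-\delta)\geq(1-\delta)e^{-1+\delta},
\end{equation}
and the right side tends to $1/e$ as $\delta\to0$. On the other hand, \eqref{eq:F} and \eqref{eq:Z} give
$$R(p)\leq pe^{-p}\left(1+\sum_{\ell\geq1:\ p<1-z_\ell+d\eta}a_\ell e^{-z_\ell+d\eta}\right)+\gamma\sum_{\ell}a_\ell.$$
Let $p\leq1-\eta$, and recall that $pe^{-p}$ increases on $[0,1]$. If the inner sum is empty, the first term is at most $(1-\eta)e^{-1+\eta}<1/e$. Otherwise let $j$ be its largest index. The first term is then at most
$$\frac1e\,(1-z_j+d\eta)\,e^{z_j}\sum_{\ell=0}^ja_\ell e^{-z_\ell},$$
which is below $1/e$ for all sufficiently small $\eta$, by \eqref{eq:strict}. So there is a number $\kappa<1/e$, independent of $\delta$ and $M$, such that
$$R(p)\leq\kappa+\gamma\sum_\ell a_\ell\qquad\text{for all }p\leq1-\eta.$$
Choose $\delta<\eta$ so that the right side of \eqref{eq:top} exceeds $\kappa$, and then choose $M$ large. This makes $\gamma\leq\eta$, and makes every price $p\leq1-\eta$ strictly worse for $i$ than $1-\delta$. For $d=1$ we made no assumption on the incumbents' prices, so the last assertion of the lemma follows.

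For existence, restrict the incumbents to $[1-\eta,1]$. Expected profits are continuous in the price vector, because ties have probability zero. A game with finitely many players, compact metric action spaces and continuous payoffs has a mixed equilibrium \citep{Gli}. By the preceding paragraph, no incumbent gains by leaving $[1-\eta,1]$. So an equilibrium of the restricted game is an equilibrium of the full game.
\end{proof}

\begin{lemma}\label{lem:outcome}
In every equilibrium described in \Cref{lem:incumbents},
$$\Lambda\cdot\Prof\leq\frac de+O(\eta),\qquad\Lambda\cdot\Util\leq\sum_{\ell=0}^La_\ell\frac{K}{N_\ell}z_\ell+O(\eta).$$
The implied constants depend only on $d,b,L$ and the $N_\ell$.
\end{lemma}

\begin{proof}
In state $0$, each of the $dK$ considered incumbents sells with probability at most $e^{-1+\eta}$. So the expected profit is at most $dKe^{-1+\eta}$, and the buyer's utility is at most $dK\eta$.

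In state $\ell\geq1$ and outside $E_\ell$, no incumbent sells, because $u_i\leq\eta<z_\ell-d\eta\leq Z_i$ by \eqref{eq:Z}. The buyer takes at most $K$ discounter items, so the gains-from-trade are at most $Kz_\ell$. Her utility is at least $K(z_\ell-\eta)$, and hence the profit is at most $K\eta$. Since nobody prices below cost, her utility is at most $Kz_\ell$.

The event $E_\ell$ has probability at most $\eta$, and on it profit and utility are each at most $dK$. Weighting state $\ell$ by $a_\ell/N_\ell$ gives the result.
\end{proof}

\subsection{Proof of Upper Bound}

It remains to choose the numbers $N_\ell$. In state $\ell$, the buyer gets utility about $z_\ell$ from each discounter she buys from. We let her consider just enough incumbents for the marginal first-best item to have value about $z_\ell/\beta$.

\begin{proof}[Proof of \Cref{thm:upper}]
Take $b=\beta$, $\tau_\ell:=z_\ell/\beta$ and $N_\ell:=\lceil Ke^{\tau_\ell}\rceil$. Note that $N_0=K$. Also $\tau_\ell\leq1-\delta$, since $\delta<z_1<1/(L+1)$.

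To bound $\FB$ from below in state $\ell$, select from each group the considered items with value at least $\tau_\ell$, keeping only $K$ of them if there are more. The number $X$ of such items in a group is binomial with mean $N_\ell e^{-\tau_\ell}\in[K,K+1)$. Thus $\E(X-K)^+\leq1+\sqrt{K+1}$, and each discarded item has value at most $1$. By \eqref{eq:F},
$$\E\big[v\,\mathbf{1}\{v\geq\tau_\ell\}\big]\geq\tau_\ell e^{-\tau_\ell}+e^{-\tau_\ell}-e^{-1+\delta}.$$
Since $N_\ell\geq K$, we conclude that
$$\Lambda\cdot\FB\geq d\sum_{\ell=0}^La_\ell\left(\tau_\ell e^{-\tau_\ell}+e^{-\tau_\ell}-e^{-1+\delta}-\frac{1+\sqrt{K+1}}{K}\right).$$
Put
$$J_L:=\sum_{\ell=0}^La_\ell\,g(z_\ell),\qquad Y_L:=\sum_{\ell=0}^La_\ell\,z_\ell e^{-\tau_\ell},$$
and observe that $\beta(e^{-\tau_\ell}-e^{-1})=g(z_\ell)/e$. For fixed $L$, take $K$ large and then $\eta$ small. The last bound and \Cref{lem:outcome} give
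\begin{align*}
\Lambda\cdot\beta\cdot\FB&\geq d\left(\frac{J_L}{e}+Y_L\right)-o(1),\\
\Lambda\cdot\Big(J(\beta)\cdot\Prof+d\cdot\Util\Big)&\leq d\left(\frac{J(\beta)}{e}+Y_L\right)+o(1),
\end{align*}
where the $o(1)$ terms can be made arbitrarily small. By \eqref{eq:J2}, $J_L\to J(\beta)>0$ as $L\to\infty$. As $Y_L\geq0$, the ratio of the two right sides tends to $1$. For $d=1$ these estimates apply to every equilibrium, by \Cref{lem:incumbents}.
\end{proof}

\begin{proof}[Proof of \Cref{thm:unit}]
Take $d=1$, $K=N_0=\dots=N_L=1$ and $b=2/5$. By \Cref{lem:incumbents,lem:outcome}, equilibria exist and all of them satisfy
$$\Lambda\cdot\SP\leq\frac1e+\sum_{\ell=0}^La_\ell z_\ell+O(\eta).$$
In state $\ell\geq1$ and outside $E_\ell$, some discounter has surplus at least $z_\ell-\eta$. The first best takes the better of this item and the incumbent's. Since $\E\max\{v,z_\ell\}=z_\ell+e^{-z_\ell}-e^{-1}+O(\delta)$ for every $\ell\geq0$, we get
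$$\Lambda\cdot\FB\geq\sum_{\ell=0}^La_\ell\left(z_\ell+e^{-z_\ell}-e^{-1}\right)-O(\eta).$$
Let $\eta\to0$ and then $L\to\infty$. The sums over $\ell\geq1$ become integrals against $z(1-z)^{-2}\d z$ on $[0,2/5]$. The integrals of $1$, $z$ and $e^{-z}$ are, respectively,
$$I_0=\frac23+\ln\frac35,\qquad I_1=\frac{16}{15}+2\ln\frac35,\qquad I_2=\frac53e^{-2/5}-1.$$
Our upper bound on $\SP/\FB$ therefore tends to
\[\frac{e^{-1}+I_1}{1-e^{-1}+I_1+I_2-I_0/e}=\frac{0.41289\ldots}{0.73700\ldots}<0.561.\qedhere\]
\end{proof}

\begin{remark}\label{rem:costs}
For $d=1$, both examples also work with the public constraint ``at most $K$ items''. Let the buyer consider everyone. Raise to $1$ the cost of each seller who was previously left out, and let each seller observe only his own cost. In equilibrium, a seller with cost $1$ posts the price $1$, because any lower price makes a strict loss. He therefore never sells, and he adds nothing to $\FB$. At his original cost, his expected profit is a fixed positive multiple of what it was before. So the equilibria of the two markets correspond, with the same values of $\Prof$, $\Util$ and $\FB$. In particular, $\beta_1$ is already the exact ratio for fixed uniform matroids when costs may be correlated.
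\end{remark}

\end{document}
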